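# A short proof of the convergence rates of optimistic planning for hybrid-input Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence rates of OPHIS and SOPHIS, the optimistic planning algorithms of Lal, Morărescu, Daafouz and Buşoniu for discounted optimal control with one continuous and one discrete input. As in their work, the rewards and the scalar continuous input are bounded, the dynamics and rewards are Lipschitz, and the discount factor times the Lipschitz constant of the dynamics is below one. The proof rests on one invariant of the splitting rule: suitably rescaled, the interval lengths of a set stay in a fixed range. Adding the lengths bounds the diameter of the set, and multiplying them bounds its depth. A standard count of near-optimal sets then gives all four published rates, with strictly better constants in the exponents and without the original condition linking the split factor to the discount factor. We also show that the two rates for branching factor one can apply only when the Lipschitz constant of the rewards is zero.

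*Key words:* Optimal control; planning; hybrid-input systems; convergence rates

## 1 Introduction

We consider discounted optimal control of nonlinear systems whose input has a continuous and a discrete component. For Lipschitz systems of this type, Lal et al. [4], [5] introduced two branch-and-bound methods: Optimistic Planning for Hybrid-Input Systems (OPHIS) and its simultaneous variant SOPHIS. Their main results, Theorems 11 and 13 of [5], bound the sub-optimality of each method in terms of the simulation budget and a branching factor that measures the difficulty of the problem.

Most of the work in [5] goes into showing that the sets of input sequences shrink quickly with their depth in the search tree. Lemmas 5–8 there study the number of splits as a function of the time step. They prove that this function is monotone, estimate the lengths of the ranges on which it is constant, track the gap between the continuous and discrete horizons, and compare the function with extremal staircases. This route adapts the analysis of continuous-action planning in [1]. The extension to dwell-time constraints [6] obtains its rates from the theorems of [5]. We know of no shorter proof.

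Here we replace those four lemmas by a single induction. In a set whose discrete actions are fixed for $D$ steps, the interval at step $k$ has length of order $\gamma^{D-k}$, where $\gamma$ is the discount factor. The reason is that the splitting rule corrects itself: it never cuts an interval that is too short, and it never increases $D$ while an interval is too long. The diameter is a weighted sum of these lengths and the depth is determined by their product, so both estimates follow at once.

Under the problem assumptions of [5], this proves both theorems in full. The exponents come out strictly larger, and Assumption 4 of [5] is not needed. No result from earlier work is used without proof.

The remaining ingredients are not new. The Lipschitz estimate is that of [4], [5]. The count of near-optimal sets goes back to Hren and Munos [2] and, for simultaneous expansions, to Munos [7]; it is also used in [1], [5]. Counting cells through their volume is classical in the theory of metric entropy [3]. Our contribution is the invariant and the resulting short route to the rates.

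Section 2 states the problem and Section 3 recalls the algorithms. Section 4 gives the analysis and Section 5 concludes. All proofs are in the supplementary material that follows the references.

## 2 Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with a given initial state $x_0$ and inputs $u_k=(c_k,d_k)\in[0,1]\times\{0,\dots,p\}$. For a reward function $\rho$ and a discount factor $\gamma\in(0,1)$, the value of an infinite input sequence $\mathbf u$ and the optimal value are

$$v(\mathbf u)=\sum_{k=0}^\infty\gamma^k\rho(x_k,u_k),\qquad v^*=\sup_{\mathbf u}v(\mathbf u).$$

The following hypotheses, which are Assumptions 1 and 2 of [5], hold throughout.

**Assumption 1.** *(i) The rewards lie in $[0,1]$. (ii) There are $L_f,L_\rho\ge0$ such that, for all $x,x',c,c',d$,*

$$\begin{aligned}\|f(x,(c,d))-f(x',(c',d))\|&\le L_f(\|x-x'\|+|c-c'|),\\ |\rho(x,(c,d))-\rho(x',(c',d))|&\le L_\rho(\|x-x'\|+|c-c'|).\end{aligned}$$

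*(iii) $q:=\gamma L_f<1$.*

We write $w_j=1+q+\dots+q^{j-1}$, so that $1\le w_j\le 1/(1-q)$ for $j\ge1$.

## 3 Hybrid-input algorithms

Both methods of [5] grow a tree of sets of input sequences. A set $i$ with *horizon* $D$ fixes $d_0,\dots,d_{D-1}$ and restricts each $c_k$, $k<D$, to an interval of length $a_k$. Later inputs are free, so $a_k=1$ for $k\ge D$. The root has $D=0$.

The *sample value* $v(i)$ is the discounted sum of the first $D$ rewards when each $c_k$ is the center of its interval. The *diameter* is

$$\delta(i)=\sum_{k<D}\lambda_k+\frac{\gamma^D}{1-\gamma},\qquad \lambda_k=L_\rho a_k\gamma^k w_{D-k}.\tag{1}$$

**Lemma 2.** *Every sequence $\mathbf u$ in set $i$ satisfies $v(\mathbf u)\le v(i)+\delta(i)$.*

Fix an odd split factor $M\ge3$. A set is *expanded* by one of two splits.

- **Discrete split.** If $\lambda_k\le\gamma^D/(1-\gamma)$ for all $k<D$, then $d_D$ is fixed in each of the $p+1$ possible ways. The children have horizon $D+1$. This costs $p+1$ simulations.
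- **Continuous split.** Otherwise, the interval at a step $k$ with the largest $\lambda_k$ is cut into $M$ equal parts. The children have horizon $D$. This costs $(M-1)(D-k)$ simulations.

In [5] the chosen step is also capped at the first step that has never been split. The cap has no effect, because $\lambda_k$ is strictly decreasing from that step on.

Ties between steps are broken by a fixed rule. The split then depends only on $D$ and the lengths $a_k$. Hence all sets at depth $H$ of the full tree have the same horizon $D\le H$, the same lengths, and the same diameter $\delta_H$. With $Z=\max(M,p+1)$, an expansion at depth $H$ costs at most $Z(H+1)$ simulations.

The algorithms work in *rounds*, and start a new round as long as fewer than $n$ simulations have been used.

- **OPHIS.** A round expands one leaf that maximizes $v(i)+\delta(i)$.
- **SOPHIS.** A depth limit $H_{\max}$ is set from the budget $n$. A round starts at the smallest depth that contains a leaf and visits, in increasing order, each depth below $H_{\max}$. At each of them it expands a leaf with the largest sample value at that depth. The algorithm stops early if no leaf has depth below $H_{\max}$.

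Both return a leaf $i^*$ with the largest sample value. Since rewards are nonnegative, any continuation of its center sequence has value at least $v(i^*)$.

## 4 Analysis

Section 4.1 relates the diameter to the depth, and Section 4.2 relates the depth to the budget. Section 4.3 combines the two.

### 4.1 Shape of the sets and diameter bound

Let

$$\tau=\frac{\log M}{\log(1/\gamma)},\qquad\text{so that } M=\gamma^{-\tau}.$$

This constant is denoted $\overline\tau$ in [5].

**Lemma 3.** *There are constants $K,b$, depending only on $\gamma,M,L_f,L_\rho$, such that the horizon $D$ and the diameter at any depth $H$ satisfy*

$$\delta_H\le K(D+1)\gamma^D,\qquad D\ge\sqrt{2\tau H}-b.$$

This lemma takes the place of Lemmas 5–8 of [5].

### 4.2 Near-optimal tree and depth reached

Following [5], the *near-optimal* sets at depth $H$ of the full tree are

$$\mathcal T_H^*=\{i\text{ at depth }H:\ v(i)+\delta_H\ge v^*\}.$$

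**Definition 4.** A pair $\mathcal C\ge1$, $m\ge1$ is *admissible* if $|\mathcal T_H^*|\le\mathcal C m^H$ for all $H$.

The branching factor of [5] is the smallest such $m$. Our results hold for every admissible pair, and we fix one from now on. The supplement of [5] also writes $\delta_H$ for an upper bound on the diameter. That reading only enlarges $\mathcal T_H^*$, so it is covered too.

**Lemma 5.** *Run either algorithm with budget $n\ge1$, and with $H_{\max}\ge4$ in the case of SOPHIS. Let $H$ be the largest depth at which a near-optimal set is expanded. Then $v^*-v(i^*)\le\delta_H$. Moreover:*

*a) for OPHIS, $n\le\mathcal CZ(H+1)^2m^H$;*

*b) for SOPHIS, either $H+1\ge H_{\max}$ or $n\le\mathcal CZH_{\max}^2(H+1)m^H$.*

### 4.3 Convergence rates of OPHIS and SOPHIS

Let $\tau^*=\lceil\tau\rceil$ and $\theta=\tau^2(\tau^*-1)/(\tau^*)^2$. The table lists the four cases of [5], with $\epsilon\in(0,1/2)$. The published bound in each case is $v^*-v(i^*)=\tilde O(\gamma^{E_n})$, where $\tilde O$ hides logarithmic factors.

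| Result in [5] | Case | $H_n$ | Published exponent $E_n$ |
|---|---|---|---|
| Thm. 11a | OPHIS, $m>1$ | $\dfrac{\log n}{\log m}$ | $\sqrt{\dfrac{2\theta\log n}{\log m}}$ |
| Thm. 11b | OPHIS, $m=1$ | $\sqrt{\dfrac{n}{\mathcal CZ}}$ | $n^{1/4}\sqrt{\dfrac{2\theta}{\mathcal CZ}}$ |
| Thm. 13a | SOPHIS, $m>1$, $H_{\max}=n^\epsilon$ | $\dfrac{(1-2\epsilon)\log n}{\log m}$ | $\sqrt{\dfrac{\theta(1-2\epsilon)\log n}{\log m}}$ |
| Thm. 13b | SOPHIS, $m=1$, $H_{\max}=n^{1/3}$ | $\dfrac{n^{1/3}}{\mathcal CZ}$ | $n^{1/6}\sqrt{2\theta\min\{\tfrac1{\mathcal CZ},1\}}$ |

**Theorem 6.** *Suppose that Assumption 1 holds, $M\ge3$ is odd, and $(\mathcal C,m)$ is admissible. In each of the four cases, as $n\to\infty$,*

$$v^*-v(i^*)=O\Big(\sqrt{H_n}\;\gamma^{\sqrt{2\tau H_n}}\Big).\tag{2}$$

*In particular $v^*-v(i^*)=o(\gamma^{E_n})$, which implies Theorems 11 and 13 of [5].*

The condition $M\gamma>2$, which is Assumption 4 of [5], is not required.

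The cases with $m=1$ have a limited scope, both here and in [5]. The next statement explains why; it plays no role in the proof of Theorem 6.

**Proposition 7.** *If $L_\rho>0$, then $|\mathcal T_H^*|\to\infty$ as $H\to\infty$. Hence no pair with $m=1$ is admissible.*

For $L_\rho>0$, the relevant rates are therefore those with $m>1$.

## 5 Conclusions

Under Assumption 1, the convergence rates of OPHIS and SOPHIS follow from a Lipschitz estimate, one invariant of the splitting rule, and a count of near-optimal sets. The detailed order of the splits is never needed. In view of Proposition 7, a natural next step is a complexity measure that distinguishes between subexponential growth rates of the near-optimal tree.

## Supplementary material: Proofs

### Proof of Lemma 2

Take two sequences with the same $d_0,\dots,d_{D-1}$, and put $e_k=\|x_k-x_k'\|+|c_k-c_k'|$. Then $e_0=|c_0-c_0'|$, and $e_k\le L_fe_{k-1}+|c_k-c_k'|$ for $1\le k<D$. Hence $e_k\le\sum_{j\le k}L_f^{k-j}|c_j-c_j'|$.

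The rewards at step $k<D$ differ by at most $L_\rho e_k$. Exchanging the order of summation gives

$$\sum_{k<D}\gamma^k|\rho(x_k,u_k)-\rho(x_k',u_k')|\le L_\rho\sum_{j<D}\gamma^jw_{D-j}|c_j-c_j'|=\sum_{j<D}\lambda_j\frac{|c_j-c_j'|}{a_j}.\tag{3}$$

Apply this to $\mathbf u$ and the center sequence of $i$, for which $|c_j-c_j'|\le a_j/2$. The rewards of $\mathbf u$ from step $D$ on add at most $\gamma^D/(1-\gamma)$. □

### Proof of Lemma 3

Put $\ell=(1-\gamma)L_\rho$ and rescale the lengths as $y_k=a_k/\gamma^{D-k}$ for $0\le k\le D$. Then $y_D=1$, and

$$\lambda_k=\ell\,y_k\,w_{D-k}\cdot\frac{\gamma^D}{1-\gamma}\qquad(k<D).\tag{4}$$

We claim that every set satisfies

$$y_k\ge\alpha:=\frac{1-q}{M(1+\ell)},\qquad \ell y_k\le\beta:=\frac{1+\ell}{\gamma}\qquad(0\le k\le D).\tag{5}$$

The value $y_k=1$ satisfies both bounds, which settles the root and each newly added step. It remains to check the two splits.

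- A continuous split divides one $y_k$ by $M$. By (4) it occurs only if $\ell y_kw_{D-k}>1$. This forces $\ell y_k>1-q$, so $y_k>M\alpha$. Both bounds are preserved.
- A discrete split divides every $y_k$ by $\gamma$. By (4) it occurs only if $\ell y_k\le1$ for all $k<D$, while $\ell y_D=\ell$. Both bounds are again preserved.

This proves (5).

*Sum.* By (1), (4) and (5),

$$\delta_H\le\frac{\gamma^D}{1-\gamma}\Big(\frac{\beta D}{1-q}+1\Big)\le K(D+1)\gamma^D,\qquad K=\frac{\beta}{(1-\gamma)(1-q)}.$$

*Product.* A set at depth $H$ results from $D$ discrete and $H-D$ continuous splits. Each continuous split divides the product of the lengths by $M=\gamma^{-\tau}$. Therefore

$$\gamma^{\tau(H-D)}=\prod_{k<D}a_k\ge\alpha^D\gamma^{D(D+1)/2}.$$

Take logarithms to base $\gamma$ and set $b=\tau+\frac12+\log_\gamma\alpha>0$. We obtain $2\tau H\le D^2+2bD\le(D+b)^2$. □

### Proof of Lemma 5

Every set is covered by its finitely many children. So the full tree has a path $o_0,o_1,\dots$ from the root such that the supremum of $v(\mathbf u)$ over each $o_j$ equals $v^*$. By Lemma 2, every $o_j$ is near-optimal. At any time during the run, exactly one $o_j$ is a leaf. The root $o_0$ is expanded, so $H$ is well defined.

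Every split produces a child whose sample value is at least that of its parent. For a continuous split this is the middle child, since $M$ is odd. For a discrete split it is any child, since rewards are nonnegative. Thus $v(i^*)\ge v(i)$ for every expanded set $i$. Choosing an expanded $i\in\mathcal T_H^*$ gives $v^*-v(i^*)\le\delta_H$.

The number of near-optimal sets that are expanded is at most

$$R:=\mathcal C(H+1)m^H.$$

No set is expanded twice. So if every round expands a near-optimal set, there are at most $R$ rounds.

a) Let $o_j$ be the current leaf on the path. The leaf $i$ selected by OPHIS satisfies $v(i)+\delta(i)\ge v(o_j)+\delta_j\ge v^*$, so it is near-optimal. Hence there are at most $R$ rounds. Each takes place at depth at most $H$ and costs at most $Z(H+1)$.

b) Suppose $H+1<H_{\max}$. The set $o_{H+1}$ is never expanded, so the leaf $o_j$ on the path always has $j\le H+1<H_{\max}$. In particular, SOPHIS does not stop early.

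Take the leaf $o_j$ at the start of a round. It is still a leaf when the round reaches depth $j$. The set $i$ expanded there has $v(i)\ge v(o_j)$ and the same diameter, so it is near-optimal. Hence there are at most $R$ rounds. Since $H_{\max}\ge4$, each costs at most

$$Z\sum_{0\le j<H_{\max}}(j+1)\le\tfrac12Z(H_{\max}+1)(H_{\max}+2)\le ZH_{\max}^2.$$

In both cases, $n$ is at most the total cost, which gives the stated inequalities. □

One may prefer to cut the run off just before the budget would be exceeded. Counting the unfinished round as well then gives a) and b) with $H+2$ in place of $H+1$, which does not affect Theorem 6.

### Proof of Theorem 6

Let $H$ be as in Lemma 5, with $n$ large. We first show that

$$H\ge H_n-O(\log H_n).\tag{6}$$

If $m=1$, Lemma 5 gives $H+1\ge H_n$ for both algorithms. For SOPHIS this holds in either alternative, because $\mathcal CZ\ge1$.

If $m>1$, we may assume $H\le H_n$. For SOPHIS this implies $H+1<n^\epsilon$, so the second alternative of Lemma 5b holds. Now $m^{H_n}$ equals $n$ for OPHIS and $n/H_{\max}^2$ for SOPHIS. In both cases Lemma 5 yields

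$$m^{H_n}\le\mathcal CZ(H_n+1)^2m^H,$$

and taking logarithms gives (6).

By (6), $\sqrt H\ge\sqrt{H_n}-O(1)$. By Lemma 3, the horizon at depth $H$ then satisfies $D\ge\sqrt{2\tau H_n}-O(1)$. The function $t\mapsto(t+1)\gamma^t$ is decreasing for large $t$, so

$$v^*-v(i^*)\le\delta_H\le K(D+1)\gamma^D=O\Big(\sqrt{H_n}\,\gamma^{\sqrt{2\tau H_n}}\Big).$$

This is (2).

Finally, $\theta/\tau=(\tau/\tau^*)(1-1/\tau^*)<1$, so the bound (2) is $o(\gamma^{\sqrt{2\theta H_n}})$. Each row of the table has $E_n\le\sqrt{2\theta H_n}$, using $\mathcal CZ\ge1$. Hence $v^*-v(i^*)=o(\gamma^{E_n})$. □

### Proof of Proposition 7

Let $o_H$ be as in the proof of Lemma 5, and let $\Lambda=\sum_{k<D}\lambda_k$ at depth $H$. Applying (3) with $|c_j-c_j'|\le a_j/2$ gives

$$v^*\le v(o_H)+\frac\Lambda2+\frac{\gamma^D}{1-\gamma}=v(o_H)+\delta_H-\frac\Lambda2.$$

For each $k$ with $a_k<1$, replace the $k$-th interval of $o_H$ by an adjacent one of the same length. The result is another set at depth $H$, and different $k$ give different sets. By (3), the sample value changes by at most $\lambda_k$. The new set is therefore near-optimal unless $\lambda_k>\Lambda/2$, which can happen for at most one $k$.

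Since $\ell>0$, (5) gives $a_k\le(\beta/\ell)\gamma^{D-k}$. So $a_k<1$ for all but a bounded number of the steps $k<D$. Thus $|\mathcal T_H^*|\ge D-O(1)$, which tends to infinity by Lemma 3. □
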